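# Growing any list: Bayesian Sets is as powerful as exact Bayesian inference

Claude

*Autonomous unpublished manuscript*

**Abstract** Bayesian Sets grows a list from a seed of examples by treating binary features as independent. The assumption is almost always false, and it is natural to ask what it costs. We prove that, when the features can be chosen, it costs nothing in ranking quality. For every exchangeable Bayesian model of a finite corpus there is one feature map on which the unmodified algorithm reproduces the exact Bayesian ranking, for every seed of every size. These are exactly the rankings that the algorithm can produce. Bayesian Sets can therefore be made Bayes optimal for any prior over lists, and it can grow the lists of any family of VC dimension $d$ from $O(d)$ seeds. For any $M$ lists of comparable sizes, polynomially many features suffice, and $\Omega(M)$ can be necessary. We prove a similar universality theorem for the naive Bayes classifier. In contrast, rankings that add up similarities to the seeds can need exponentially more seeds, whatever the similarity.

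**Keywords** Set completion · Ranking · Naive Bayes · Exchangeability · Universality

## 1 Introduction

A user names a few members of a list and asks for the rest. The Bayesian answer is to place a prior over lists and rank each candidate by its posterior probability of membership. Bayesian Sets (Ghahramani and Heller 2005) does something much cruder. It counts how many seeds have each binary feature, turns each count into a weight by a fixed formula, and adds up the weights of the candidate's features. No weight is ever adjusted to account for another.

Letham, Rudin and Heller (2013) built a successful list growing system around this rule. Their features were internet domains, which are strongly correlated, so they asked whether the rule can be justified without independence. They showed that a new relevant item has an expected score close to that of the seeds. This does not say whether relevant items outrank irrelevant ones. They also found that the feature space affected performance more than any other design choice. Together, these findings suggest a question: *how well can Bayesian Sets rank when it is given the best possible features?*

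One might expect a ceiling. Large-margin methods have one, since most learnable classes have no good embedding (Ben-David et al. 2002). Bayesian Sets appears weaker still, because it does not even fit its weights.

We show that its only ceiling is that of exact Bayesian inference. Our contributions are the following.

1. We characterize the rankings that Bayesian Sets can produce. They are those of arbitrary exchangeable models (Theorem 1). With suitable features the algorithm is exactly Bayes optimal, and with random features exactly minimax optimal (Corollary 1).
2. We give an explicit construction whose size is linear in the number of lists and singly exponential in the seed size (Theorem 2). It makes every family of lists learnable at the usual VC rate (Theorem 3).
3. We extend universality to the naive Bayes classifier with balanced training sets (Theorem 4).
4. We prove that ranking by summed similarity is not universal, by an exponential margin (Propositions 2 and 3).

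The features depend on the corpus and on the prior or family of lists. They are fixed before the target list or the seed is chosen. Our results concern the power of the ranking rule, and make no claim about the quality of any naturally occurring feature space.

## 2 Algorithm

The *corpus* $X$ has $n$ items, and a *list* is a subset of $X$. A *seed* $S$ is a set of $m$ distinct items, with $1\le m<n$. Only the items outside $S$ are ranked. A *random seed from $L$* is a uniformly random $m$-subset of $L$. We write $S\cup x$ for $S\cup\{x\}$.

**Ranking:** A *feature map* is a sequence $A_1,\dots,A_N$ of subsets of $X$, with repeats allowed. Put $x_j=\mathbf 1[x\in A_j]$ and $c_j=|S\cap A_j|$. With a Beta$(\alpha,\beta)$ prior on each feature, the Bayesian Sets score is

$$
f_S(x)=\sum_{j=1}^N\Big[x_j\log\frac{\alpha+c_j}{\alpha}+(1-x_j)\log\frac{\beta+m-c_j}{\beta}\Big]. \tag{1}
$$

This is the score of Letham et al. (2013) without its positive normalizing factor. The hyperparameters $\alpha,\beta>0$ are given, and we do not tune them. Appendix A treats the empirical prior. Up to a term that does not depend on $x$, the score is $\sum_j x_j\varphi_m(c_j)$, where

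$$
\varphi_m(c)=\log\frac{\alpha+c}{\alpha}-\log\frac{\beta+m-c}{\beta}.
$$

Let $\Delta$ be the forward difference operator, and put $a_m=\Delta^m\varphi_m(0)$. Lemma S1 shows that $a_m\ne0$ whenever $\alpha\neq\beta$ or $m$ is odd. This number measures how much a single feature responds to all $m$ seeds jointly.

**Feature space:** Suppose we are given lists $L_1,\dots,L_M$, with repeats acting as prior weights. We would like to score $x$ by $g(S\cup x)$, where

$$
g(U)=\#\{i:U\subseteq L_i\}. \tag{2}
$$

For equally likely lists of equal size, this is proportional to the posterior probability that $x$ is relevant. Algorithm 1 builds features on which (1) computes it.

**Algorithm 1** Outline of the feature construction

> **Input:** lists $L_1,\dots,L_M$, seed size $m$, and $\eta,\delta\in(0,1)$
>
> **Output:** a feature map
>
> 1. Draw $R=\lceil 3e^{m+1}\eta^{-2}\ln(4n^{m+1})\rceil$ uniformly random colorings $\gamma:X\to\{1,\dots,m+1\}$.
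> 2. Draw a uniformly random $h:X\to\mathbb F_2^D$, with $D=\lceil\log_2(2^mn/\delta)\rceil$. For $u\in\mathbb F_2^D$, let $H_u=\{y:\langle u,h(y)\rangle=1\}$.
> 3. For each list $L_i$, each coloring $\gamma$ and each set of colors $J$, let $A=L_i\cap\gamma^{-1}(J)$.
>    - If $(-1)^{m+1-|J|}a_m>0$, output $A$.
>    - Otherwise, output the symmetric difference $A\triangle H_u$ for every $u\ne0$.

**Cancellation:** The alternating sum over $J$ removes every interaction that involves fewer than $m+1$ items. What survives is a test of whether $L_i$ contains the candidate and the whole seed.

**Negation:** An alternating sum needs negative copies of features, which a feature map cannot contain. For a typical seed, however, the $2^D$ features $A\triangle H_u$ together give every candidate the same score. Leaving out the one with $u=0$ therefore acts as a negative copy of $A$.

**Feedback:** The system of Letham et al. (2013) repeatedly moves the top-ranked item into the seed. We call this *feedback*. To control it, we need a single feature map that works at every seed size.

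## 3 Theoretical results

An *exchangeable model* is the law of an infinite exchangeable sequence with values in a countable set containing $X$. For $U\subseteq X$, let $p(U)$ be the probability that the sequence starts with the elements of $U$ in a given order. We assume that these probabilities are positive. The model's *exact score* is

$$
\log\frac{p(S\cup x)}{p(S)\,p(\{x\})}. \tag{3}
$$

Ghahramani and Heller (2005) began with (3), and assumed independent features in order to evaluate it. No such assumption is made here.

A *ranking rule* assigns to every seed $S$, of every size, a linear order on $X\setminus S$. A score *produces* the rule if it is strictly decreasing along each of these orders.

**Theorem 1** *Let $\alpha\ne\beta$. The following are equivalent for a ranking rule.*

*(i) It is produced by Bayesian Sets on some feature map.*

*(ii) It is produced by the exact score of some exchangeable model.*

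*(iii) It is produced by the score $G(S\cup x)$ for some function $G:2^X\to\mathbb R$.*

*Moreover, for every $G$ and every $\eta>0$ there are a feature map, a number $\lambda>0$ and numbers $b(S)$ such that*

$$
\Big|\frac{f_S(x)-b(S)}{\lambda}-G(S\cup x)\Big|\le\eta\qquad\text{for all seeds }S\text{ and all }x\notin S. \tag{4}
$$

For small $\eta$, (4) preserves every strict preference of $G$, even if $G$ has ties. The proof expands (1) into interactions among the seeds and solves a triangular system. All proofs are given in the supplement.

The condition $\alpha\ne\beta$ is met by the settings of Letham et al. (2013), in the sense of Appendix A. It matters for two seeds: when $\alpha=\beta$, the function $\varphi_2$ is affine and the two seeds do not interact.

Recall that Precision@$k$ is the fraction of relevant items among the first $k$ ranked.

**Corollary 1** *Let $\alpha\neq\beta$, and let the seed be a random seed from the target list. Consider seed sizes no larger than the smallest possible target.*

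*(a) For every prior over lists there is one feature map on which Bayesian Sets has the largest expected Precision@$k$ of any algorithm, simultaneously for all $m$ and $k$.*

*(b) For every family of lists and every $m$ and $k$, there is a random feature map on which Bayesian Sets has the largest worst-case expected Precision@$k$ of any randomized algorithm.*

Theorem 1 also shows why a stability bound for scores cannot yield one for rankings. Give $G$ independent Gaussian values. Two seeds that differ in a single item then induce independent, uniformly random orders on their common candidates, however large the seeds are.

We next bound the number of features.

**Theorem 2** *Suppose that $\alpha\ne\beta$ or that $m$ is odd. Let $\mu$ be any distribution on seeds of size $m$, and let $g$ be as in (2). For some outcome of its random choices, Algorithm 1 returns*

$$
N=O\Big(\frac{11^m\,M\,n\log n}{\eta^2\delta}\Big)
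$$

*features with the following property. There are $\lambda>0$, numbers $b(S)$, and numbers $r(U)\in[1-\eta,1+\eta]$ such that, with probability at least $1-\delta$ over $S\sim\mu$,*

$$
f_S(x)=b(S)+\lambda\,r(S\cup x)\,g(S\cup x)\qquad\text{for all }x\notin S.
$$

The error is multiplicative, so lists that the seed has ruled out contribute exactly zero. The factor $11^m$ is polynomial in $M$ when $m=O(\log M)$, and this many seeds are enough for learning.

To make that precise, let $\mathcal L$ be a family of $M\geq2$ lists with VC dimension $d$, and let $\varepsilon,\delta\in(0,1/2)$. Define

$$
m_0=\frac1\varepsilon\min\Big\{\ln\frac M\delta,\ C_0\Big(d\ln\frac1\varepsilon+\ln\frac1\delta\Big)\Big\},
$$

where $C_0$ is the absolute constant in Lemma S4. For a target $L$, the *grown list* consists of the seed and the top $|L|-m$ candidates. Its precision and recall are equal. The size $|L|$ is used only to evaluate the ranking.

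**Theorem 3** *Suppose that the lists in $\mathcal L$ have sizes between $\ell$ and $\rho\ell$, and let $m_0\le m<\ell$.*

*(a) Suppose that $\alpha\ne\beta$ or that $m$ is odd. Put $t=1+(2/\varepsilon)\ln(2M/\varepsilon)$. There is a feature map with*

$$
N=O\big(11^mM^2\rho^{\,t}\,n\log n/\delta\big)
$$

*such that, for every $L\in\mathcal L$, the list grown from a random seed has precision and recall at least $1-15\varepsilon$ with probability at least $1-2\delta$.*

*(b) Suppose that $\alpha\neq\beta$. There is a finite feature map such that, for every $L\in\mathcal L$, running $|L|-m$ rounds of feedback from a random seed gives precision and recall at least $1-\varepsilon$ with probability at least $1-\delta$.*

For fixed $\varepsilon$ and $\delta$, the smallest admissible $m$ is $O(d)$, however rare the lists are in the corpus. Part (a) then uses

$$
N\le M^{O(1+\log\rho)}\,n\log n
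$$

features. This is polynomial for lists of comparable sizes, and quasi-polynomial in all cases. Part (b) shows that feedback need not cause semantic drift.

Both the polynomial dependence on $M$ and the cost of full universality have the right form.

**Proposition 1** *Suppose that $\alpha\neq\beta$ or that $m$ is odd.*

*(a) On seeds of size $m$, the strict preferences of any $G$ can be reproduced with $n^{O(m)}$ features. Some $G$ require at least $\binom{n-2}{m}/n$ features.*

*(b) Let $n$ be even and $(m+2)\log_2n\le n/4$. For every $M$ there is a family of at most $M$ lists, each of size $n/2$, with the following property. For every feature map with $N\le M/4$, some list in the family is grown with precision below $0.9$ from every seed.*

Our last theorem concerns classification. The naive Bayes model trained on $S$ predicts

$$
P_{\rm NB}(x\mid S)=\prod_{j=1}^N\frac{(\alpha+c_j)^{x_j}(\beta+m-c_j)^{1-x_j}}{\alpha+\beta+m}.
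$$

With $m$ training items from each class, the classifier chooses the class that maximizes this quantity. Different seeds are now compared, so the term $b(S)$ in (4) must also be controlled.

**Theorem 4** *Let $\alpha\ne\beta$ and $m\ge2$.*

*(a) For every exchangeable model $p$ and every $\eta>0$, there are a feature map and constants $\lambda>0$ and $b$ such that*

$$
\Big|\frac{\log P_{\rm NB}(x\mid S)-b}{\lambda}-\log\frac{p(S\cup x)}{p(S)}\Big|\le\eta\qquad\text{whenever }|S|=m\text{ and }x\notin S.
$$

*(b) There is an absolute constant $C$ with the following property. Let $\mathcal C\subseteq2^X$ have VC dimension $d\geq1$, and let $m\ge C(d\ln(1/\varepsilon)+\ln(1/\delta))/\varepsilon$. There is a feature map such that, for every $L\in\mathcal C$ with $m\le|L|\le n-m$, naive Bayes trained on random seeds from $L$ and $X\setminus L$ misclassifies at most $15\varepsilon n$ of the remaining items, with probability at least $1-2\delta$.*

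Thus, on new items and with balanced training sets, naive Bayes can reproduce every untied decision of the classifier that uses the exact predictive distribution of $p$.

## 4 Comparison with similarity-based ranking

One might suspect that any reasonable ranking rule becomes universal once its features can be chosen. A simple example shows otherwise. Let $X=\mathbb F_2^B$, so that $n=2^B$, and let the lists be affine subspaces.

### 4.1 Bayesian Sets with parity features

This example needs no special construction.

**Proposition 2** *Let $\alpha=\beta$, and use the $n$ features $\{x:\langle u,x\rangle=0\}$, $u\in\mathbb F_2^B$. For every seed, Bayesian Sets ranks every item in the affine span of the seed strictly above every item outside it. Hence $B+1+\lceil\log_2(1/\delta)\rceil$ random seeds recover any affine subspace with at least that many items, with probability at least $1-\delta$.*

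With Laplace smoothing and these features, counting has the same effect as Gaussian elimination.

### 4.2 Additive rankings

Call a score *additive* if it has the form $K_0(x)+\sum_{s\in S}K(s,x)$, for arbitrary real functions $K_0$ and $K$. This includes distance to the seed centroid in any Euclidean feature space, kernel density scores, and personalized PageRank on any fixed graph.

The *AUC* is the probability that a random item of $L\setminus S$ outscores a random item outside $L$, with ties counting one half.

**Proposition 3** *Let $L$ be a uniformly random affine hyperplane of $\mathbb F_2^B$. With a random seed of size $m$, every additive score has expected AUC at most $\frac12+O(mn^{-1/3})$.*

On this family, Bayesian Sets is exact with $O(\log n)$ seeds. Every additive score needs $\Omega(n^{1/3})$ seeds to beat a random ordering by a constant.

## 5 Related work

Why naive Bayes succeeds when its assumption fails is an old question; see Hand and Yu (2001). Domingos and Pazzani (1997) identified dependent distributions on which it classifies optimally. Zhang (2004) gave conditions under which dependencies cancel. Peot (1996) discussed the limits imposed by its linear decision boundaries, and Ng and Jordan (2001) compared it with logistic regression. These analyses take the features as given, as do the score bounds of Letham et al. (2013). Other work relaxes independence by changing the model (Friedman et al. 1997).

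It is clear that a linear score on enough features can *represent* any ranking. Our results concern what the fixed formula (1) *learns*, from every seed, on a single feature map. We know of no earlier universality theorem of this kind for naive Bayes or Bayesian Sets.

The closest results in spirit are those of Abbe and Sandon (2020) and Abbe et al. (2021). They design neural networks on which gradient descent emulates other learning algorithms. Their simulations run over many adaptive steps and have size polynomial in the running time of the algorithm. Ours uses one pass of counting, and its size depends on the corpus and the family of lists. Ben-David et al. (2002) proved the contrasting negative result for large-margin embeddings.

Goldberg (2006) studied classifiers that treat each class separately, and showed that they can learn parities. Long et al. (2007) gave a problem that no such classifier solves. There is no conflict with Theorem 4(b), in which the input distribution is fixed.

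Several ingredients are known.

- The implication (ii)⇒(iii) in Theorem 1 is noted by Zaheer et al. (2017).
- Ranking by posterior relevance is the probability ranking principle (Robertson 1977).
- Preferring small consistent lists is the size principle (Tenenbaum and Griffiths 2001). It is also standard in learning from positive and unlabeled data (Liu et al. 2002).
- The cancellation step combines inclusion–exclusion, as in Ryser (1963), with color coding (Alon et al. 1995) in its balanced form (Alon and Gutner 2010).
- The negation step rests on the usual construction of independent bits from linearly independent vectors (Alon et al. 1986).
- Signed mixtures appear in finite versions of de Finetti's theorem (Kerns and Székely 2006) and in Barron et al. (2014). Here the signs must ultimately be removed, because feature multiplicities are nonnegative integers.

## 6 Conclusions

Feature independence places no restriction on the Bayesian rankings that Bayesian Sets can produce. Any exchangeable model can be moved into the feature space, where dependence among the features carries out the inference. This gives a precise counterpart to the empirical finding that the feature space is the most important design choice.

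The constructions are not proposed as practical systems. They need knowledge of the prior or the family, and they rely on exact cancellation. Two questions remain open. The first is whether polynomially many features suffice when list sizes vary widely. The second is how much of this power survives when the features are noisy.

## Appendix A Implementation details

Letham et al. (2013) use the empirical prior $\alpha_j=\kappa_1q_j$, $\beta_j=\kappa_2(1-q_j)$, where $q_j$ is the frequency of feature $j$ in the corpus. They take $\kappa_1=2$ and $\kappa_2=5$. Our ranking constructions carry over to this prior if the corpus is padded.

Build the features for $\alpha=\kappa_1/2$ and $\beta=\kappa_2/2$. For each item, add a padding item with the complementary feature vector. Every feature now has frequency $1/2$, so the empirical prior is exactly $(\alpha,\beta)$.

Next add copies of the feature that marks the original items, which also has frequency $1/2$. For a seed of original items, each copy raises all original items by $\varphi_m(m)=\log(1+m/\alpha)$ relative to the padding. Since $\max_c|\varphi_m(c)|=O(\varphi_m(m))$, with a constant depending only on $\alpha$ and $\beta$, $O(N)$ copies put the padding last at every seed size. The order of the original items is unchanged.

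# Supplement: Proofs

## S1 Universality

For a fixed seed $S$, write $F\equiv F'$ if $F(x)-F'(x)$ is constant on $X\setminus S$.

We first allow features to have real weights. For $w:2^X\to\mathbb R$, define

$$
F^w_S(x)=\sum_{A\ni x}w_A\,\varphi_m(|S\cap A|),\qquad W(T)=\sum_{A\supseteq T}w_A .
$$

If $w_A$ is the multiplicity of $A$ in a feature map, then $f_S\equiv F_S^w$. Every function $W:2^X\to\mathbb R$ arises from exactly one $w$, by Möbius inversion:

$$
w_A=\sum_{T\supseteq A}(-1)^{|T\setminus A|}W(T).
$$

**Lemma S1** *For $|S|=m$ and $x\notin S$,*

$$
F_S^w(x)=\sum_{T\subseteq S}\Delta^{|T|}\varphi_m(0)\,W(T\cup x). \tag{S1}
$$

*The leading coefficient $a_m=\Delta^m\varphi_m(0)$ is nonzero if $\alpha\ne\beta$ or $m$ is odd.*

*Proof.* Newton's formula states that $\varphi(c)=\sum_i\binom ci\Delta^i\varphi(0)$ for any function $\varphi$ on $\{0,\dots,m\}$. Equivalently,

$$
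\varphi(|S\cap A|)=\sum_{T\subseteq S\cap A}\Delta^{|T|}\varphi(0). \tag{S2}
$$

Multiplying by $w_A$ and summing over $A\ni x$ gives (S1).

For $z>0$, put

$$
I_m(z)=\int_0^\infty e^{-z\tau}(1-e^{-\tau})^m\,\frac{d\tau}{\tau}.
$$

This is finite, positive and strictly decreasing in $z$. Since $\log z=\int_0^\infty(e^{-\tau}-e^{-z\tau})\,d\tau/\tau$, the $m$th difference of $c\mapsto\log(z+c)$ at $0$ equals $(-1)^{m-1}I_m(z)$. Replacing $c$ by $m-c$ multiplies an $m$th difference at $0$ by $(-1)^m$. Therefore

$$
a_m=(-1)^{m-1}I_m(\alpha)+I_m(\beta),
$$

which is nonzero in both cases. □

**Proof of Theorem 1.** We begin with (4). Set $W(U)=0$ for $|U|\le1$. For $m=1,\dots,n-1$ in turn, define $W$ on the sets $U$ of size $m+1$ by the equation

$$
\sum_{\emptyset\ne V\subseteq U}\Delta^{|V|-1}\varphi_m(0)\,W(V)=G(U). \tag{S3}
$$

The coefficient of $W(U)$ is $a_m\ne0$, and all other terms have already been defined. So the equation has a unique solution.

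Take $U=S\cup x$ in (S3). The terms with $x\in V$ add up to $F_S^w(x)$, by (S1). The other terms depend only on $S$. Hence $F^w_S(x)\equiv G(S\cup x)$ for every seed.

It remains to make the weights nonnegative integers. Adding the same constant $\tau$ to all $2^n$ weights changes $F_S^w$ by a constant on $X\setminus S$, by symmetry. Choose $\tau$ so that every $w_A+\tau$ is positive, and use $\lfloor\lambda(w_A+\tau)\rfloor$ copies of $A$. Rounding changes each value of $F_S$ by at most $2^n\max_{0\le c\le m<n}|\varphi_m(c)|$, which does not depend on $\lambda$. Taking $\lambda$ large proves (4).

*(iii)⇒(i).* Apply (4) with $\eta$ less than half the smallest nonzero difference between values of $G$.

*(i)⇒(iii).* Put $\Psi_m(c)=\sum_{i=0}^{c-1}\varphi_m(i)$ for $0\le c\le m+1$. For $|U|=m+1\geq 2$, let $G(U)=\sum_j\Psi_m(|U\cap A_j|)$. Then

$$
G(S\cup x)=\sum_j\Psi_m(c_j)+\sum_jx_j\varphi_m(c_j)\equiv f_S(x).
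$$

*(ii)⇒(iii).* Take $G(U)=\log p(U)-\sum_{y\in U}\log p(\{y\})$.

*(iii)⇒(ii).* We may assume that $G(U)=0$ for $|U|\le1$. Define $\pi_\tau$ by Möbius inversion from

$$
\sum_{A\supseteq U}\pi_\tau(A)=2^{-|U|}+\tau G(U).
$$

Its total mass is $1$, and $\pi_0$ is uniform on $2^X$. So $\pi_\tau$ is a strictly positive probability distribution for small $\tau>0$.

Draw $A\sim\pi_\tau$. Then draw independent uniform items of $X$, replacing each item outside $A$ by a dummy symbol. The resulting sequence is exchangeable, with

$$
p(U)=n^{-|U|}\big(2^{-|U|}+\tau G(U)\big).
$$

In particular $p(\{x\})=1/(2n)$ for every $x$. For each seed, (3) is therefore a strictly increasing function of $G(S\cup x)$. □

**Proof of Corollary 1.** (a) Let $\pi$ be the prior. Given $S$, the expected Precision@$k$ is the average of $\mathbb P(x\in L\mid S)$ over the first $k$ items. Sorting by this probability is therefore optimal for every $k$, however ties are broken. By Bayes' rule, the probability is proportional to $G(S\cup x)$, where for nonempty $U$

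$$
G(U)=\sum_{L\supseteq U}\pi(L)\binom{|L|}{|U|-1}^{-1}.
$$

Apply (4) with small $\eta$.

(b) Fix a tie-breaking order. Consider the finite zero-sum game in which one player chooses a list and the other a ranking rule, with payoff the expected Precision@$k$. By (a), the rules obtained from Bayesian Sets include a best response to every mixed strategy of the first player. By the minimax theorem, restricting the second player to these rules does not change the value of the game. □

## S2 The number of features

Call a set of $m+1$ items *rainbow* under a coloring if it receives all $m+1$ colors. For a random coloring this has probability

$$
\theta=\frac{(m+1)!}{(m+1)^{m+1}}\ge e^{-(m+1)}.
$$

Let $R(U)$ be the number of colorings in Algorithm 1 under which $U$ is rainbow.

**Lemma S2** *For each triple $(i,\gamma,J)$ in Algorithm 1, give the set $L_i\cap\gamma^{-1}(J)$ the weight $\operatorname{sgn}(a_m)(-1)^{m+1-|J|}$. Let $w$ be the sum of these weights. For $|S|=m$ and $x\notin S$,*

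$$
F^w_S(x)=|a_m|\,R(S\cup x)\,g(S\cup x).
$$

*Proof.* A set $T$ is contained in $L_i\cap\gamma^{-1}(J)$ exactly when $T\subseteq L_i$ and $\gamma(T)\subseteq J$. Thus

$$
W(T)=\operatorname{sgn}(a_m)\,g(T)\sum_\gamma\ \sum_{J\supseteq\gamma(T)}(-1)^{m+1-|J|}.
$$

The inner sum is $1$ if $\gamma(T)$ contains every color, and $0$ otherwise. So $W(T)=0$ for $|T|\le m$, and $W(U)=\operatorname{sgn}(a_m)R(U)g(U)$ for $|U|=m+1$. Only the term $T=S$ survives in (S1). □

Call a seed $S$ *good* if, for every $x\notin S$, the $m+1$ vectors $h(y)$, $y\in S\cup x$, are linearly independent.

**Lemma S3** *If $S$ is good, then for every $A\subseteq X$,*

$$
\sum_{u\ne0}\mathbf 1[x\in A\triangle H_u]\,\varphi_m\big(|S\cap(A\triangle H_u)|\big)\ \equiv\ -\mathbf 1[x\in A]\,\varphi_m(|S\cap A|).
$$

*Proof.* Fix $x\notin S$. By linear independence, the linear map $u\mapsto(\langle u,h(y)\rangle)_{y\in S\cup x}$ is onto $\mathbb F_2^{m+1}$. As $u$ ranges over $\mathbb F_2^D$, the intersection of $A\triangle H_u$ with $S\cup x$ therefore equals each subset of $S\cup x$ exactly $2^{D-m-1}$ times. The sum over all $u$, including $u=0$, is thus

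$$
2^{D-m-1}\sum_{c=0}^m\binom mc\varphi_m(c),
$$

which does not depend on $x$. Since $H_0=\emptyset$, the omitted term is $\mathbf 1[x\in A]\varphi_m(|S\cap A|)$. □

**Proof of Theorem 2.** Put $r(U)=R(U)/(R\theta)$. For a fixed set $U$ of size $m+1$, Chernoff's bound gives

$$
\mathbb P\big(|r(U)-1|>\eta\big)\le2e^{-\eta^2R\theta/3}\le\tfrac12n^{-(m+1)}.
$$

We can therefore fix colorings for which $|r(U)-1|\le\eta$ for all such $U$.

Now fix a seed, and reveal $h$ on its items one at a time. Each seed vector falls in the span of the earlier ones with probability at most $2^{m-D}$. The same bound holds for each of the other $n-m$ vectors and the span of all the seed vectors. So the seed fails to be good with probability at most $n2^{m-D}\le\delta$. By averaging over $\mu$, we can fix $h$ such that the good seeds have $\mu$-probability at least $1-\delta$.

Algorithm 1 outputs each positively weighted set of Lemma S2, and replaces each negatively weighted set as in Lemma S3. For a good seed, therefore,

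$$
f_S(x)\equiv F^w_S(x)=|a_m|R\theta\cdot r(S\cup x)\,g(S\cup x).
$$

Finally,

$$
N\le MR\,2^{m+1}2^D=O\Big(\frac{m(4e)^mMn\log n}{\eta^2\delta}\Big),
$$

and $4e<11$. □

**Proof of Proposition 1.** (a) Replace the values of $G$ on sets of size $m+1$ by their ranks in $\{1,\dots,n^{m+1}\}$, giving equal ranks to equal values. Enter each such set into Algorithm 1 as a list, with multiplicity equal to its rank. Then $M\le n^{2m+2}$, and $g(U)$ is the rank of $U$.

Apply Theorem 2 with $\mu$ uniform, $\delta=n^{-m}/2$ and $\eta=n^{-(m+1)}/3$. Each seed has probability greater than $\delta$, so the conclusion holds for every seed. Also $(1-\eta)(j+1)>(1+\eta)j$ for all $j<n^{m+1}$, so strict preferences are preserved.

For the lower bound, fix two items $x$ and $y$. For each of the $\binom{n-2}m$ seeds $S$ that avoid them, choose $G(S\cup x)\in\{-1,1\}$ freely. Let $G$ vanish elsewhere. Different choices disagree on the order of $x$ and $y$ for some seed, so they require different feature maps. Empty features do not affect rankings, so maps with at most $N$ features give at most $2^{nN}$ behaviors. Hence $nN\ge\binom{n-2}m$.

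(b) Draw $M$ independent uniform lists of size $n/2$. A fixed feature map, with a fixed tie-breaking order, produces at most $n^m$ grown lists of this size. A grown list has precision at least $0.9$ only for targets within Hamming distance $n/10$ of it. There are at most $2^{0.47n}$ of these, by the entropy bound on the volume of a Hamming ball.

Since $\binom n{n/2}\ge2^n/(n+1)$, the probability that a random list is grown this well from some seed is at most

$$
n^m(n+1)2^{-0.53n}\le2^{-0.28n}.
$$

The probability that some map with at most $M/4$ features succeeds on all $M$ lists is thus at most $2^{nM/4-0.28nM}<1$. □

## S3 Learning guarantees

Call a seed $S\subseteq L$ *informative* if every $A\in\mathcal L$ that contains $S$ satisfies $|L\setminus A|\le\varepsilon|L|$.

**Lemma S4** *For a suitable absolute constant $C_0$, a random seed of size $m\ge m_0$ is informative with probability at least $1-\delta$.*

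*Proof.* First draw $m$ items independently and uniformly from $L$. A fixed list that misses more than $\varepsilon|L|$ items of $L$ contains all the draws with probability at most $e^{-\varepsilon m}$. A union bound handles the first term in $m_0$.

For the second term we use the theorem of Blumer et al. (1989). For a family of VC dimension $d$ and any distribution, take at least $C_0(d\ln(1/\varepsilon)+\ln(1/\delta))/\varepsilon$ independent draws. With probability at least $1-\delta$, every member that contains all the draws has probability at least $1-\varepsilon$.

Finally, complete the distinct draws to an $m$-subset of $L$ uniformly at random. The result is a random seed, and adding items preserves informativeness. □

Give each $A\in\mathcal L$ the multiplicity $v_A=\lceil(\rho\ell/|A|)^t\rceil$, with $t$ as in Theorem 3. Define

$$
g(U)=\sum_{A\in\mathcal L,\ A\supseteq U}v_A,\qquad q_S(x)=\frac{g(S\cup x)}{g(S)}. \tag{S4}
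$$

**Lemma S5** *If $L\in\mathcal L$ and $S\subseteq L$ is informative, then at most $15\varepsilon|L|$ items satisfy $|q_S(x)-\mathbf 1[x\in L]|>1/3$.*

*Proof.* The function $q_S$ is a weighted average of the indicators of the lists that contain $S$. Hence

$$
\sum_x\big|q_S(x)-\mathbf 1[x\in L]\big|\le\sum_{A\in\mathcal L,\ A\supseteq S}\frac{v_A}{g(S)}\,|A\triangle L|. \tag{S5}
$$

If $A\supseteq S$ and $|A|\le(1+\varepsilon)|L|$, then

$$
|A\triangle L|=2|L\setminus A|+|A|-|L|\le3\varepsilon|L|.
$$

These lists contribute at most $3\varepsilon|L|$ to (S5).

Suppose instead that $|A|>(1+\varepsilon)|L|$. We have $v_A\le2(\rho\ell/|A|)^t$. Since $\ln(1+\varepsilon)\ge\varepsilon/2$, we also have $(1+\varepsilon)^{t-1}\ge2M/\varepsilon$. Thus

$$
|A|\,v_A\le2|L|\,v_L\Big(\frac{|L|}{|A|}\Big)^{t-1}\le\frac{\varepsilon}{M}\,|L|\,v_L .
$$

As $|A\triangle L|\le2|A|$ and $g(S)\ge v_L$, these lists contribute at most $2\varepsilon|L|$. So (S5) is at most $5\varepsilon|L|$, and the claim follows. □

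**Proof of Theorem 3.** (a) Apply Theorem 2 to the lists of $\mathcal L$ with multiplicities $v_A$, whose total is at most $2M\rho^t$. Use $\eta=1/4$ and failure probability $\delta/M$. Let $\mu$ be the law of a random seed from a uniformly random member of $\mathcal L$.

For each individual target $L$, the conclusion of Theorem 2 then fails with probability at most $\delta$. By Lemma S4, with probability at least $1-2\delta$ that conclusion holds and the seed is informative. On this event, put

$$
Q=S\cup\{x\notin S:\ r(S\cup x)\,q_S(x)\ge1/2\}.
$$

The candidates in $Q$ form an initial segment of the ranking. A candidate with $q_S(x)\ge2/3$ is in $Q$, and one with $q_S(x)\le1/3$ is not. So $|Q\triangle L|\le15\varepsilon|L|$, by Lemma S5.

The grown list $\widehat L$ has size $|L|$, so $|\widehat L\setminus L|=|L\setminus\widehat L|$. If $\widehat L\subseteq Q$, this number is at most $|Q\setminus L|$. Otherwise $Q\subseteq\widehat L$, and it is at most $|L\setminus Q|$. In both cases it is at most $15\varepsilon|L|$.

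(b) Number the lists in order of nondecreasing size. Let $-G(U)$ be the number of the first list that contains $U$, or $M+1$ if there is none. Take a feature map from Theorem 1 that preserves the strict preferences of $G$.

Let $A$ be the first list that contains the initial seed $S$, and suppose that the current seed $S'$ satisfies $S\subseteq S'\subsetneq A$. If $x\in A$, the first list containing $S'\cup x$ is $A$. If $x\notin A$, it is a later list or does not exist. So feedback adds every item of $A$ before any other item.

Since $L$ contains $S$, we have $|A|\le|L|$. The set obtained after $|L|-m$ rounds therefore contains $A$. If $S$ is informative, this set has size $|L|$ and contains at least $(1-\varepsilon)|L|$ items of $L$. □

**Proof of Theorem 4.** We prove (a) with $\log p$ replaced by an arbitrary real function $G$ on the sets of sizes $m$ and $m+1$.

Let $\psi(c)=\log\frac{\beta+m-c}{\alpha+\beta+m}$. For feature multiplicities $w$,

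$$
\log P_{\rm NB}(x\mid S)=\sum_Aw_A\,\psi(|S\cap A|)+F^w_S(x)+W(\{x\})\log\frac\alpha\beta. \tag{S6}
$$

Allow $w$ to be real, and let $W$ vanish except on sets of sizes $m$ and $m+1$. The last term of (S6) is then zero, because $m\ge2$. Put $U=S\cup x$ and $a'=\Delta^{m-1}\varphi_m(0)$. By (S1), and by (S2) applied to $\psi$, the right side of (S6) equals

$$
a_mW(U)+a'\sum_{V\subset U,\ |V|=m}W(V)+\big(\Delta^m\psi(0)-a'\big)W(S). \tag{S7}
$$

To evaluate the last coefficient, note that $\Delta^m\psi(0)+\Delta^{m-1}\psi(0)=\Delta^{m-1}\psi(1)$. Also, $\psi(1+c)$ equals $\log(\beta+m-1-c)$ up to a constant. Therefore

$$
\Delta^m\psi(0)-a'=\Delta^{m-1}\big[\log(\beta+m-1-c)-\log(\alpha+c)\big]_{c=0}=-a_{m-1},
$$

which is nonzero by Lemma S1.

Set $W(S)=G(S)/a_{m-1}$ on the sets of size $m$. Since $a_m\ne0$, we can then choose each $W(U)$ so that the first two terms of (S7) add up to $G(U)$. Now (S7) equals $G(S\cup x)-G(S)$.

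Adding a constant to all weights changes (S6) by the same amount for every pair $(S,x)$ with $|S|=m$ and $x\notin S$, by symmetry. Scaling and rounding as in the proof of Theorem 1 completes (a).

For (b), let $\mathcal L$ consist of $X$ and the nonempty sets among the members of $\mathcal C$ and their complements. By the Sauer–Shelah lemma, its VC dimension is $O(d)$. Define $g$ by (S4), with $\ell=1$ and $\rho=n$. It is positive everywhere because $X\in\mathcal L$. Apply the construction above to $G=\log g$, with $\eta<\frac12\log2$.

By Lemma S4, both training sets are informative with probability at least $1-2\delta$. Apply Lemma S5 to $L$ and to $X\setminus L$. All but at most $15\varepsilon n$ items then have $q_S(x)\ge2/3$ for the training set $S$ of their own class, and $q_{S'}(x)\le1/3$ for the other training set $S'$. For each such item outside the training sets,

$$
\log P_{\rm NB}(x\mid S)-\log P_{\rm NB}(x\mid S')\ge\lambda(\log2-2\eta)>0,
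$$

so it is classified correctly. □
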